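# Estimating Influence in Ferromagnets via Lee–Yang Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete influence $I_i(S)$ is the expected value of spin $i$ given that all spins in $S$ equal $+1$. It is the quantity behind the Bresler–Koehler–Moitra algorithm for learning ferromagnetic Restricted Boltzmann Machines (RBMs). When $|S|=k$, the conditioning event can have probability $2^{-k}$, so averaging over it takes exponentially many samples.

We show that the event never has to be observed. In every ferromagnetic Ising model, with arbitrary latent variables, degrees and interaction strengths, $\exp(O(\sqrt k))$ samples determine $I_i(S)$ to constant accuracy. If the sum of the spins in $S$ has variance at most $V$, the optimal sample complexity is $\exp(\Theta(V^{1/3}))$, and the hard instances are RBMs. The exponent $\sqrt k$ is optimal among estimators that, like ours, read only spin $i$ and this sum. Under a positive external field, polynomially many samples suffice. We also obtain upper and lower bounds for finding the most influential nodes of a partially observed network from samples.

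## 1 Introduction

### 1.1 Background

Ferromagnetic Ising models describe populations whose members tend to agree, and in most applications only some members are observed. Bresler, Koehler and Moitra [BKM] approached such models through the function

$$I_i(S)=\mathbb E\big[X_i \mid X_S=\{+1\}^S\big].$$

They proved that it is monotone and submodular, and they learned bounded degree ferromagnetic RBMs by maximizing it greedily. The function also has a direct meaning. It is the equilibrium response of node $i$ when the nodes of $S$ are forced to adopt a technology.

In [BKM], $I_i(S)$ is estimated by averaging over the samples in which $X_S$ is all $+1$. This costs $2^{O(k)}$ samples for $|S|=k$, and we know of no better bound that is free of structural assumptions. One could first learn the model, but the algorithms for doing so require bounds on degrees or interaction strengths [BKM, G, GKK]. Work on influence maximization in Ising models, such as that of Lynn and Lee [LL] and Chen and Mossel [CM], takes the model as input.

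This suggests a question: *can the influence of a set be determined from data in which its spins are never all $+1$, and how many samples does this take?* A single negative external field makes $\Omega(2^k)$ samples necessary (Example 2.4). We show that ferromagnets behave very differently.

### 1.2 Our Results

Let $W=\sum_{u\in S}X_u$, let $\varepsilon$ be the additive accuracy, and write $\ell=\log(4/\varepsilon)$. Reweighting samples by $e^{bW}$ simulates an extra field $b$ on $S$. Concavity of magnetization makes this cheap for small $b$, but the influence corresponds to $b=\infty$. We bridge the two with the Lee–Yang theorem, which makes the odds of $X_i$ a bounded analytic function of $\tanh b$.

**Theorem 1.1 (Informal).** *In any ferromagnetic Ising model with latent variables, $I_i(S)$ can be estimated from $\exp(O(\sqrt{k\ell}+\ell))$ samples of $(X_i,W)$. If $\operatorname{Var}(W)\le V$, then $\exp(O((V\ell^2)^{1/3}+\ell))$ samples suffice. If the fields on $S$ are at least $H\in(0,1/4]$, then $(2k)^{O(\ell/H)}$ samples suffice.*

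The formal version is Theorem 4.2. None of these bounds depends on the size of the model. The same estimator approximates the exponentially small probability $\Pr(X_S=\{+1\}^S)$ multiplicatively (Corollary 4.3).

Our second result shows that the dependence on both $V$ and $\varepsilon$ is optimal, up to the constant in the exponent.

**Theorem 1.2 (Informal).** *Estimating $I_i(S)$ requires $\exp(\Omega((k\ell^2)^{1/3}+\ell))$ samples in ferromagnetic RBMs with zero field and $\operatorname{Var}(W)\le 3k$, even if the estimator reads every observed node.*

The proof (Theorem 5.4) uses $O(r)$ weak hidden units to imitate a direct interaction to order $2r$. The imitation fails only far outside the range of the data, where the hidden units saturate. A different construction shows that the first bound of Theorem 1.1 is optimal for the data it uses (Theorem 6.3).

**Theorem 1.3 (Informal).** *An estimator that reads only $(X_i,W)$ and works for all ferromagnets requires $\exp(\Omega(\sqrt{k\ell}+\ell))$ samples.*

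Finally, we consider choosing the $k$ most influential nodes from a set of candidates (Theorems 4.4 and 5.5).

**Theorem 1.4 (Informal).** *With $n$ observed nodes, a $(1-1/e)$-approximation up to any constant additive error can be found from $\exp(\widetilde O(\sqrt k))\log n$ samples. This improves to $\exp(\widetilde O(k^{1/3}))\log n$ when sums of $k$ candidate spins have variance $O(k)$. Even in that case, every constant-factor approximation requires $\exp(\Omega(k^{1/3}))$ samples.*

### 1.3 Further Discussion

Several ingredients have a history. Reweighting Ising samples goes back to Ferrenberg and Swendsen [FS], and Chatterjee and Diaconis [CD] quantify the cost of reweighting alone. Liu, Sinclair and Srivastava [LSS], using Barvinok's interpolation method, turn the Lee–Yang theorem into an algorithm for the partition function of a known model. Deger, Brange and Flindt [DBF] relate cumulants, Lee–Yang zeros and rare magnetization fluctuations in lattice models. Our concern is instead worst-case sample complexity for an unknown model.

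The closest statistical analogue is population recovery, where Moitra and Saks [MS] used complex analysis. Its noisy version has a rate of the same form as ours [PSW, DOS]. There the unknown distribution is unconstrained and the error is additive. Here we need a ratio of two exponentially small probabilities, and hard instances must be built from nonnegative interactions.

Two questions remain. If the estimator reads all observed spins and only $k$ is bounded, our results place the exponent of $k$ between $1/3$ and $1/2$ without determining it. We also prove no lower bound under a positive field.

## 2 Preliminaries

**Definition 2.1.** A *ferromagnetic Ising model* is a distribution on finitely many $\pm1$ spins of the form

$$\mu(x)\propto\exp\Big(\sum_{\{u,v\}}J_{uv}x_ux_v+\sum_u h_ux_u\Big),\qquad J,h\ge0 .$$

A sample reveals the spins of the *observed* nodes. The other nodes are *latent* or *hidden*. The model is an *RBM* if every interaction joins an observed node to a hidden node.

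Throughout, $S$ is a set of $k$ observed nodes and $i\notin S$ is observed. Let $\mu_b$ be the model with $b\ge0$ added to every field on $S$, and put

$$\psi(b)=\log\mathbb E_\mu e^{bW},\qquad V_b=\psi''(b)=\operatorname{Var}_{\mu_b}(W).$$

The letters $c,C$ denote positive absolute constants. Running times count real arithmetic operations.

**Theorem 2.2 (Griffiths and GHS inequalities; see [GHS] and [BKM, Section 3]).** *For $J,h\ge0$ and any nodes $u,v,w$, not necessarily distinct,*

$$\mathbb E X_u\ge0,\qquad \frac{\partial\, \mathbb E X_u}{\partial h_v}=\operatorname{Cov}(X_u,X_v)\ge0,\qquad \frac{\partial^2\,\mathbb E X_u}{\partial h_v\partial h_w}\le0 .$$

*Each $I_u$ is monotone and submodular, where $I_u(T)=1$ for $u\in T$.*

In particular, $0\le\psi'\le k$ and $\psi''$ is nonincreasing on $[0,\infty)$.

**Theorem 2.3 (Lee–Yang [LY]).** *For $J\ge0$, the polynomial*

$$\sum_x\exp\Big(\sum_{\{u,v\}} J_{uv}x_ux_v\Big)\prod_{u:\,x_u=-1}z_u$$

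*has no zero with all $|z_u|<1$.*

Our lower bounds concern estimators that succeed with probability $2/3$. We use the standard *two-point bound*: if two models have influences more than $2\varepsilon$ apart, and their single-sample laws are within total variation distance $\Delta$, then $1/(3\Delta)$ samples are necessary.

For instance, compare independent uniform spins with the model in which $i$ has correlation $3\varepsilon$ with one node of $S$, through one hidden unit. For $\varepsilon\le1/4$ this gives a lower bound of $\Omega(1/\varepsilon)$, which we call the *trivial bound*.

**Example 2.4.** Give $k+1$ observed nodes field $K$, and join each with interaction $K$ to one hidden node of field $-(k+1)K$. The observed law is proportional to $1+\exp(2K(\sum_u x_u-k-1))$. As $K\to\infty$, the influence of $k$ nodes on the remaining one tends to $1/3$. The limiting law is within $2^{-k}$ of uniform, where the influence is $0$. So one negative field forces $\Omega(2^k)$ samples.

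## 3 Analyticity of Influence in Ising Models

Define the odds $R(b)=\mu_b(X_i=-1)/\mu_b(X_i=+1)$.

**Lemma 3.1.** *Suppose $h_u\ge H\ge0$ for all $u\in S$. There is an analytic function $f$ on $\{\operatorname{Re}t>0\}$, with $|f|\le1$, such that*

$$f(\tanh(H+b))=R(b)\quad(b>0),\qquad f(1)=\frac{1-I_i(S)}{1+I_i(S)}.$$

*Proof.* Let $N=(k-W)/2$ and $P_\pm(z)=\mathbb E[z^N\mathbf 1\{X_i=\pm1\}]$. Consider $P_+(z)+\zeta P_-(z)$ on the domain $|z|<e^{2H}$, $|\zeta|<1$. Up to a positive constant, it is the polynomial of Theorem 2.3 evaluated at

$$z_u=e^{-2h_u}z\ \ (u\in S),\qquad z_i=e^{-2h_i}\zeta,\qquad z_u=e^{-2h_u}\ \text{ otherwise}.$$

If we multiply the variables of the last kind by $1-\delta$, the result has no zeros on the domain. Let $\delta\to0$. Since $P_+(0)>0$, Hurwitz's theorem shows that $P_+(z)+\zeta P_-(z)$ has no zeros there either.

Hence $P_+(z)\neq0$ and $|P_-(z)/P_+(z)|\le1$. Take $f=P_-/P_+$ evaluated at $z=e^{2H}\frac{1-t}{1+t}$. The point $t=\tanh(H+b)$ corresponds to $z=e^{-2b}$, and $t=1$ corresponds to $z=0$. ∎

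We extrapolate with the classical Blaschke product formula from optimal recovery (see [MR]). We include a proof because we need to control its coefficients.

**Lemma 3.2.** *Let $\tau\ge0$ and $\rho>0$ satisfy $\tau+\rho\le1/2$, and let $r\ge1$ be an integer. For $1\le j\le r$, set*

$$t_j=\tau+\frac{j\rho}{r},\qquad \Pi(t)=\prod_{m=1}^r\frac{t-t_m}{t+t_m},\qquad c_j=\frac{2\,\Pi(1)}{(1-t_j^2)\,\Pi'(t_j)}.$$

*Then $\sum_j|c_j|\le(11(1+\tau/\rho))^r$, and every analytic $f$ on $\{\operatorname{Re}t>0\}$ with $|f|\le1$ satisfies*

$$\Big|f(1)-\sum_j c_jf(t_j)\Big|\le e^{-r(\tau+\rho)}.$$

*Proof.* By passing to $f(t+\delta)$ and letting $\delta\to0$, we may assume $f$ is analytic on the closed half-plane. The function

$$\frac{2f(t)}{\Pi(t)(t^2-1)}$$

is $O(|t|^{-2})$ at infinity, and its residues in the half-plane sum to $(f(1)-\sum_jc_jf(t_j))/\Pi(1)$. Since $|\Pi|=1$ on the imaginary axis, this sum has modulus at most $\frac1{2\pi}\int_{\mathbb R}\frac{2\,dy}{1+y^2}=1$. The error bound follows from $\Pi(1)\le\exp(-2\sum_jt_j)\le e^{-r(\tau+\rho)}$.

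For the coefficients, we have

$$\frac1{|\Pi'(t_j)|}=\frac{\prod_m(t_j+t_m)}{\prod_{m\ne j}|t_j-t_m|}\le\frac{(2(\tau+\rho))^r}{(\rho/r)^{r-1}(j-1)!\,(r-j)!}.$$

Summing over $j$ and using $r^{r-1}/(r-1)!\le e^r$ gives at most $\frac\rho2(4e(1+\tau/\rho))^r$. Finally, $2\Pi(1)/(1-t_j^2)\le8/3$ and $\rho/2\le1/4$. ∎

## 4 Estimating and Maximizing Influence

The normalized weight $e^{bW-\psi(b)}$ has second moment $e^{\kappa(b)}$, where $\kappa(b)=\psi(2b)-2\psi(b)$.

**Lemma 4.1.** *For all $a,b\ge0$, we have $\kappa(b)\le bk$ and $\kappa(b)\le ak+b^2V_a$.*

*Proof.* Since $\psi(0)=0$,

$$\kappa(b)=\int_0^{2b}\min(s,2b-s)\,\psi''(s)\,ds.$$

The first bound follows from $\int_0^\infty\psi''\le k$. For the second, the range $s\le a$ contributes at most $ak$. On the remaining range $\psi''\le V_a$, and the kernel has total integral $b^2$. ∎

**Algorithm 1.** The parameters are $H$, as in Lemma 3.1, and $\rho$.

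1. Set $\tau=\tanh H$ and $r=\lceil\ell/(\tau+\rho)\rceil$. Take $t_j,c_j$ from Lemma 3.2, and put $b_j=\operatorname{artanh}(t_j)-H$.
2. Let $\widehat R_j$ be the sum of $e^{b_jW}$ over samples with $X_i=-1$, divided by the corresponding sum over samples with $X_i=+1$. If there are no samples of the latter kind, output $0$.
3. Let $\widehat f$ be $\sum_jc_j\widehat R_j$ clipped to $[0,1]$. Output $(1-\widehat f)/(1+\widehat f)$.

**Theorem 4.2.** *Let $\varepsilon,\delta\in(0,1/2]$. In any ferromagnetic Ising model, $I_i(S)$ can be estimated within $\varepsilon$, with probability $1-\delta$, from $O(M\log(1/\delta))$ samples of $(X_i,W)$. We may take:*

*(a) $M=\exp(O(\sqrt{k\ell}+\ell))$, with no further assumption;*

*(b) $M=\exp(O((V\ell^2)^{1/3}+ak+\ell))$, given $a\ge0$ and $V\ge V_a$;*

*(c) $M=(2k)^{O(\ell/H)}$, given $H\in(0,1/4]$ with $h_u\ge H$ on $S$.*

*The running time is polynomial in the number of samples.*

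*Proof.* Let $\Gamma=(11(1+\tau/\rho))^r$, $\eta=\varepsilon/(32\Gamma)$ and $\kappa=\max_j\kappa(b_j)$. Run Algorithm 1 on $M=\lceil4re^\kappa/\eta^2\rceil$ samples.

Fix $j$. Let $\widehat p_\pm$ be the empirical mean of $e^{b_jW-\psi(b_j)}\mathbf 1\{X_i=\pm1\}$, whose expectation is $p_\pm=\mu_{b_j}(X_i=\pm1)$. By Chebyshev's inequality, with probability at least $3/4$ we have $|\widehat p_\pm-p_\pm|\le\eta$ for both signs and all $j$. Since $p_+\ge1/2$ and $R(b_j)\le1$, on this event

$$|\widehat R_j-R(b_j)|=\frac{|\widehat p_--R(b_j)\widehat p_+|}{\widehat p_+}\le8\eta.$$

Lemmas 3.1 and 3.2 give $|\widehat f-f(1)|\le8\eta\Gamma+e^{-\ell}=\varepsilon/2$. The map $y\mapsto(1-y)/(1+y)$ is $2$-Lipschitz on $[0,1]$, so the output has error at most $\varepsilon$. Taking the median of $O(\log(1/\delta))$ runs reduces the failure probability to $\delta$.

It remains to choose the parameters. Because $r\ge2\ell$,

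$$\log M=O\big(\kappa+r\log(11(1+\tau/\rho))\big).$$

Also $0<b_j\le4\rho/3$. We apply Lemma 4.1 in each case.

- For (a), use $H=0$ and $\rho=\min(1/2,\sqrt{\ell/k})$. Then $\kappa=O(\rho k)$ and $r=O(\ell/\rho)$.
- For (b), use $H=0$ and $\rho=\min(1/2,(\ell/V)^{1/3})$. Then $\kappa\le ak+2\rho^2V$ and $r=O(\ell/\rho)$.
- For (c), use $\rho=1/(4k)$. Then $\kappa\le1/3$, $r=O(\ell/H)$ and $\tau/\rho\le k$. ∎

Taking $a=0$ in (b) gives the variance bound of Theorem 1.1. Taking $a=k^{-2/3}$ shows that, at constant accuracy, $\exp(O(k^{1/3}))$ samples suffice as soon as this small field brings the variance down to $O(k)$.

For the next two results, let $M'$ denote any of the three bounds with $\ell=\log(8k/\varepsilon)$. In (b) we take $a=0$.

**Corollary 4.3.** *With probability $1-\delta$, the probability $\Pr(X_S=\{+1\}^S)$ can be estimated within a factor $1\pm\varepsilon$ from $O(M'\log(1/\delta))$ samples of $X_S$.*

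*Proof.* Write $S=\{u_1,\dots,u_k\}$. The probability equals

$$\prod_{j=1}^k\frac{1+I_{u_j}(\{u_1,\dots,u_{j-1}\})}2,$$

and every factor is at least $1/2$. It therefore suffices to estimate each influence within $\varepsilon/(2k)$, with failure probability $\delta/k$. A variance bound for $S$ passes to its subsets because covariances are nonnegative. ∎

For influence maximization, we are given a set $U$ of observed *candidates* and a probability vector $\pi$ on the $n$ observed nodes. The objective is

$$F(T)=\sum_i\pi_i\big(I_i(T)-I_i(\emptyset)\big),\qquad \mathrm{OPT}=\max_{T\subseteq U,\ |T|\le k}F(T).$$

**Theorem 4.4.** *Suppose the hypothesis of (a), (b) or (c) holds for all subsets of $U$ of size at most $k$. From $O(M'\log(n/\delta))$ samples, and in time $\operatorname{poly}(M')\,n^2\log(n/\delta)$, we can find a feasible set $T$ such that, with probability $1-\delta$,*

$$F(T)\ge(1-1/e)\,\mathrm{OPT}-\varepsilon.$$

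*Proof.* There are at most $(n+1)^{k+1}$ pairs $(i,T)$. By a union bound, one data set estimates all their influences within $\varepsilon/(2k)$. The extra factor $k$ in the sample size is absorbed in $M'$.

Run $k$ greedy steps on the estimates, which requires evaluating $O(kn^2)$ of them. As in [NWF], submodularity supplies a candidate with gain at least $(\mathrm{OPT}-F(T))/k$. The chosen candidate falls short of this by at most $\varepsilon/k$. After $k$ steps, the gap to $\mathrm{OPT}$ is at most $(1-1/k)^k\,\mathrm{OPT}+\varepsilon$. ∎

## 5 Lower Bounds for Ferromagnetic RBMs

We first express a derivative using few evaluations, all with coefficient $\pm1$. Unit coefficients will let all the hidden units that carry these evaluations share one activation function.

**Lemma 5.1.** *For every $r\ge1$ there are multisets $A,B$ of points in $(0,1]$, with $|A|+|B|\le6r$, such that every odd polynomial $p$ of degree less than $2r$ satisfies*

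$$p'(0)+\sum_{w\in A}p(w)=\sum_{w\in B}p(w).$$

*Proof.* These polynomials form a space of dimension $r$. Bernstein's inequality gives $|p'(0)|\le2r\max_{[0,1]}|p|$. By separation, the functional $p\mapsto p'(0)/(2r)$ lies in the convex hull of the functionals $p\mapsto\pm p(x)$, $x\in[0,1]$. Carathéodory's theorem then gives

$$p'(0)=\sum_j\lambda_jp(x_j),\qquad\sum_j|\lambda_j|\le2r,$$

with at most $r+1$ distinct points $x_j\in(0,1]$. Equivalently, $p'(0)=\int_0^1p'\xi$, where $\xi(x)=\sum_j\lambda_j\mathbf 1\{x<x_j\}$.

We round $\xi$ using the classical argument for Markov's moment problem. The vectors $(\int_0^1x^{2j}\eta)_{j=0}^r$, over measurable $0\le\eta\le1$, form a compact convex set. Among those whose first $r$ coordinates agree with the moments of $\xi-\lfloor\xi\rfloor$, maximize the last coordinate.

The maximizer is a boundary point, so it has a supporting hyperplane. Thus the corresponding $\eta$ maximizes $\int_0^1q\eta$ for some nonzero even polynomial $q$ of degree at most $2r$. It follows that $\eta=\mathbf 1\{q>0\}$ almost everywhere. Extend $\eta$ by zero on $[1,\infty)$. As a step function, it has at most $r+1$ jumps in $(0,1]$.

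Now $\zeta=\lfloor\xi\rfloor+\eta$ is an integer-valued step function that vanishes on $[1,\infty)$ and satisfies $p'(0)=\int_0^1p'\zeta$. Its jumps in $(0,1]$ have total size at most $2r+(r+1)+(r+1)\le6r$. Let $B$ list its downward jumps and $A$ its upward jumps, with multiplicity. Since $p(0)=0$, integration by parts gives the claim. ∎

**The construction.** Fix $r\ge1$, $\gamma\in(0,1/4]$ and $\lambda>0$, and set $\theta=\gamma/(13r)$. The observed nodes are $S$ and two targets $X_{\mathsf A},X_{\mathsf B}$. All fields are zero. The hidden units are as follows.

- Each $w\in A$ has a unit joined to every node of $S$ with interaction $w\lambda$, and to $X_{\mathsf A}$ with interaction $\operatorname{artanh}\theta$.
- Each $w\in B$ has the same kind of unit, with $X_{\mathsf B}$ in place of $X_{\mathsf A}$.
- Each $u\in S$ has a unit joined only to $X_u$ and $X_{\mathsf A}$, with equal interactions $K$ satisfying $\tanh^2K=\tanh(\theta\lambda)$. Summing it out gives a factor proportional to $\exp(\theta\lambda x_ux_{\mathsf A})$.

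Put $s=\lambda W$ and $\phi(s)=\operatorname{artanh}(\theta\tanh s)$. Given $X_S$, the targets are independent, with means $\tanh\Phi_{\mathsf A}(s)$ and $\tanh\Phi_{\mathsf B}(s)$, where

$$\Phi_{\mathsf A}(s)=\theta s+\sum_{w\in A}\phi(ws),\qquad \Phi_{\mathsf B}(s)=\sum_{w\in B}\phi(ws).$$

Since $|\phi|\le2\theta$ on the real line,

$$|\Phi_{\mathsf B}(s)|\le\gamma,\qquad|\Phi_{\mathsf A}(s)-\theta s|\le\gamma,\qquad\Phi_{\mathsf A}(1/\theta)\ge1. \tag{1}$$

**Lemma 5.2.** *For $|s|\le1$, we have $|\Phi_{\mathsf A}(s)-\Phi_{\mathsf B}(s)|\le|s|^{2r}$.*

*Proof.* On the closed complex unit disc, $|\tanh s|\le\tan1<1.6$. So $\phi$ is analytic there with $|\phi|\le2\theta$, and the difference is bounded by $\theta+12r\theta\le1$. The function $\phi$ is odd and $\phi'(0)=\theta$. Lemma 5.1, applied to monomials, shows that all Taylor coefficients of the difference below degree $2r$ vanish. The Schwarz lemma finishes the proof. ∎

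**Lemma 5.3.** *Suppose $32rk\lambda^2\le1$. Then $\operatorname{Var}(W)\le3k$, and exchanging the two targets changes the observed law by at most $3\cdot4^{-r}$ in total variation.*

*Proof.* Consider an auxiliary law $\mathbb E_0$ in which the targets are independent uniform signs. Given the targets, let the hidden units $Y_w$ of the first two kinds be independent, each with mean $\theta$ times its target. Put $G=\theta X_{\mathsf A}+\sum_{w\in A\sqcup B}wY_w$. In the RBM, the law of $X_S$ is proportional to $\Psi(\lambda W)$, where $\Psi(s)=\mathbb E_0e^{sG}$.

Jensen's inequality gives $\Psi\ge1$. The conditional mean of $G$ given the targets is centered and bounded by $(6r+1)\theta\le1$. Applying Hoeffding's lemma first to the $Y_w$ and then to this conditional mean gives

$$\Psi(s)\le e^{3rs^2+s^2/2}\le e^{4rs^2}.$$

So the density of $X_S$ relative to the uniform law is at most $e^{W^2/(8k)}$. For uniform signs, $\mathbb E e^{yW^2/k}\le(1-2y)^{-1/2}$ when $0\le y<1/2$. With $y=3/8$, we obtain

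$$\mathbb E_\mu e^{W^2/(4k)}\le2.$$

Jensen's inequality now gives $\mathbb EW^2\le3k$. Markov's inequality gives

$$\Pr(|s|>1/2)\le\Pr(W^2>8rk)\le2e^{-2r}.$$

The exchange preserves the law of $X_S$. When $|s|\le1/2$, it changes the conditional law of the targets by at most $4^{-r}$, by Lemma 5.2. Adding the two contributions proves the claim. ∎

**Theorem 5.4.** *Let $k\ge1$ and $\varepsilon\le1/4$. Estimating $I_i(S)$ within $\varepsilon$, for all zero-field ferromagnetic RBMs with $k+2$ observed nodes and $\operatorname{Var}(W)\le3k$, requires at least*

$$c\exp\big(c\,((k\ell^2)^{1/3}+\ell)\big)$$

*samples.*

*Proof.* Take $\gamma=1/4$ and $\lambda=t/(\theta k)$. The influences of $S$ on the targets are $\tanh\Phi_{\mathsf A}(t/\theta)$ and $\tanh\Phi_{\mathsf B}(t/\theta)$. We claim that for every $r$, some $t\in(0,C/\ell]$ makes them differ by more than $2\varepsilon$.

If $\varepsilon\ge10^{-6}$, take $t=1$. By (1), the difference is at least $\tanh1-\tanh\frac14>\frac12$.

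For smaller $\varepsilon$, we use the extrapolation lemma in reverse. Let

$$g(t)=\tfrac12\big(e^{-2\Phi_{\mathsf B}(t/\theta)}-e^{-2\Phi_{\mathsf A}(t/\theta)}\big).$$

On the right half-plane $\operatorname{Re}\tanh s>0$, so $e^{-2\phi(s)}=\frac{1-\theta\tanh s}{1+\theta\tanh s}$ is analytic there with modulus at most $1$. The same therefore holds for $g$. By (1), $g(1)\ge\frac12(e^{-1/2}-e^{-2})>0.235$.

Let $q$ be the largest integer with $11^{-q-1}>2\varepsilon$. Then $q\ge4$ and $q=\Theta(\ell)$. Apply Lemma 3.2 with $q$ points, $\tau=0$ and $\rho=2/q$. It yields some $t\in(0,2/q]$ with

$$|g(t)|\ge(0.235-e^{-2})\,11^{-q}\ge11^{-q-1}>2\varepsilon.$$

The map $y\mapsto(1-y)/(1+y)$ has slope at least $1/2$ in absolute value on $[0,1]$. Hence the influences differ by at least $|g(t)|$, which proves the claim.

For this $t$, we have $32rk\lambda^2\le Cr^3/(k\ell^2)$. So Lemma 5.3 applies with $r=\lfloor c(k\ell^2)^{1/3}\rfloor$, provided $r\ge1$. Compare the two models obtained by giving the label $i$ to one target or to the other. The two-point bound shows that $4^r/9$ samples are necessary. The trivial bound covers the case $r=0$ and supplies the term $\ell$. ∎

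**Theorem 5.5.** *Let $m\ge1$ be an integer and $k\ge Cm^4$. There are $m$ zero-field ferromagnetic RBMs on $m(k+2)$ observed nodes, with common $U$ and $\pi$, that have the following properties.*

1. *Every sum of at most $k$ candidate spins has variance at most $3k$.*
2. *Any algorithm using at most $\frac cm\exp(c(k/m^4)^{1/3})$ samples has, on one of these models, an output $T$ with $\mathbb E F(T)\le\frac7m\mathrm{OPT}$.*

*Proof.* Take $\gamma=1/(4m^2)$, $\lambda=1/(\theta k)$ and $r=\lfloor c(k/m^4)^{1/3}\rfloor\ge1$. For suitable constants, Lemma 5.3 applies and $\sqrt{3/k}\le\gamma$.

Form $m$ disjoint copies of the construction, with sets $S_1,\dots,S_m$, and let $U$ be the union of these sets. One designated target in each copy has $\pi$-weight $1/m$. In the model $\mu^{(j)}$, the designated target of copy $j$ has type $\mathsf A$, and all other designated targets have type $\mathsf B$. In an auxiliary model $\mu^{(0)}$, all of them have type $\mathsf B$.

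Within one copy, symmetry gives $\mathbb E[X_uW]=\operatorname{Var}(W)/k\le3$ for each candidate $u$. Since covariances are nonnegative, property 1 follows.

Next let $T\subseteq S_j$, and condition on $X_T=\{+1\}^T$. By submodularity and spin-flip symmetry, the conditional mean of $W$ lies between $0$ and $\sum_{u\in T}\mathbb E[X_uW]\le3|T|$. By GHS, its conditional variance is at most $3k$. Since $\theta s=W/k$, (1) gives

$$I_{\mathsf A}(T)\le\gamma+\frac{3|T|+\sqrt{3k}}k\le2\gamma+\frac{3|T|}k,\qquad I_{\mathsf B}(T)\le\gamma.$$

Thus in $\mu^{(j)}$, for every $T\subseteq U$,

$$mF(T)\le\frac1{2m}+\frac{3|T\cap S_j|}k,\qquad\text{while}\qquad mF(S_j)\ge\tanh1.$$

Under $\mu^{(0)}$, the algorithm's output satisfies $\mathbb E|T\cap S_j|/k\le1/m$ for some $j$. With at most $4^r/(6m)$ samples, Lemma 5.3 puts the data under $\mu^{(j)}$ and $\mu^{(0)}$ within total variation distance $1/(2m)$. So under $\mu^{(j)}$, this expectation is at most $3/(2m)$. Hence $\mathbb E[mF(T)]\le5/m$, and property 2 follows from $5/\tanh1<7$. ∎

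In particular, taking $m\approx k^{1/4}/\log k$ shows that polynomially many samples cannot guarantee more than an $O(k^{-1/4}\log k)$ fraction of the optimum.

## 6 A Lower Bound for Aggregate Observations

We now restrict the estimator to $(X_i,W)$. We will encode the influence in a path, and then mask the sum of its spins with independent groups of spins. The first step shows that ferromagnetic paths realize a whole box of count distributions.

**Lemma 6.1.** *Let $\omega_j=(1+\min(j,L-j))^{-2}$, and suppose $\omega_j/200\le p_j\le\omega_j/100$ for $1\le j\le L$. There is a zero-field ferromagnetic path $X_0,X_1,\dots,X_L$ in which the number of spins that differ from $X_0$ has generating function proportional to $1+\sum_jp_jz^j$.*

*Proof.* Label each edge by the number $j$ of nodes that it separates from $X_0$. Write $y_j=e^{-2J_j}$, where $J_j$ is its interaction. A configuration whose disagreeing edges are $j_1>\dots>j_d$ has relative weight $y_{j_1}\cdots y_{j_d}$. Exactly $j_1-j_2+j_3-\cdots$ of its spins differ from $X_0$, and this number lies in $[1,L]$ when $d\ge1$. So the constant coefficient is $1$, and the coefficient of $z^j$ is $y_j+G_j(y)$, where $G_j$ collects the terms with $d\ge2$.

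Regard $\omega$ as an even function on $\mathbb Z_L$. Its sum is less than $2.3$. If $j\equiv j'+j''$, then $\min(\omega_{j'},\omega_{j''})\le4\omega_j$. Hence $\omega*\omega\le20\omega$. For $0\le y\le\omega/100$, it follows that

$$0\le G_j(y)\le\sum_{d\ge2}100^{-d}20^{d-1}\omega_j=\omega_j/400.$$

The continuous map $y\mapsto p-G(y)$ therefore sends the box $\omega/400\le y\le\omega/100$ into itself. By Brouwer's theorem it has a fixed point. The coordinates of that point lie in $(0,1)$, so they define positive interactions. ∎

The next lemma uses a polynomial supported mainly on squares, an idea familiar from Špalek's dual polynomial for OR [Š].

**Lemma 6.2.** *There is a constant $c_0\in(0,1)$ with the following property. For all integers $m\ge2$ and $d\ge1$, there is a real polynomial $Q(z)=\sum_jq_jz^j$ of degree at most $4dm^2$ such that $Q(1)=0$, $q_0=c_0^d$, $|q_j|\le(1+j)^{-2}$, and*

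$$|Q(z)|\prod_{b=1}^m\Big|\frac{1+z^b}2\Big|^d\le e^{-cdm}\qquad\text{for }|z|=1.$$

*Proof.* Let $D=\{1,2\}\cup\{4j^2:1\le j\le m\}$, and define

$$Q_0(z)=1+\sum_{x\in D}u_xz^x,\qquad u_x=-\prod_{y\in D\setminus\{x\}}\frac y{y-x}.$$

By Lagrange interpolation,

$$p(0)+\sum_{x\in D}u_xp(x)=0\qquad\text{whenever }\deg p\le m+1. \tag{2}$$

In particular, $Q_0(1)=0$.

For $x=4j^2$, the factors with $y\ge4$ have product of modulus $2(m!)^2/((m-j)!(m+j)!)\le2$. Thus $|u_x|\le4/((x-1)(x-2))$. The coefficients $u_1,u_2$ are bounded because $\prod_j(1-1/(2j^2))^{-1}$ converges. We can therefore choose $c_0$ so that the $j$th coefficient of $c_0Q_0$ has modulus at most $(1+j)^{-2}/20$.

Put $Q=(c_0Q_0)^d$. The convolution bound from Lemma 6.1 also holds for $(1+j)^{-2}$ on the nonnegative integers, and it gives $|q_j|\le(1+j)^{-2}$.

It suffices to prove the last inequality for $d=1$. The coefficients of $c_0Q_0$ have absolute sum at most $1$, so every factor is at most $1$ on the unit circle. Let $z$ have argument $\alpha\in[-\pi,\pi]$. If $|\alpha|\le1/(22m)$, then (2) and Taylor's theorem give

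$$|c_0Q_0(z)|\le\frac{(4m^2|\alpha|)^m}{m!}\le2^{-m}.$$

Otherwise, we use

$$\prod_{b=1}^m\Big|\frac{1+z^b}2\Big|\le\exp\Big(-\frac12\sum_{b=1}^m\sin^2\frac{b\alpha}2\Big).$$

If $1/(22m)\le|\alpha|\le2\pi/m$, then $|\sin(b\alpha/2)|\ge b|\alpha|/\pi$ for $b\le m/2$, so the sum is at least $cm$. If $|\alpha|\ge2\pi/m$, then $|\sum_b\cos b\alpha|\le\pi/|\alpha|\le m/2$, so the sum is at least $m/4$. ∎

**Theorem 6.3.** *There is a constant $\varepsilon_0>0$ such that the following holds for all $k\ge1$ and $\varepsilon\le\varepsilon_0$. Estimating $I_i(S)$ within $\varepsilon$ from samples of $(X_i,W)$, for all zero-field ferromagnetic Ising models, requires at least $c\exp(c(\sqrt{k\ell}+\ell))$ samples.*

*Proof.* Let $d$ be the largest integer with $c_0^d>400\varepsilon$. For small enough $\varepsilon_0$, we have $d\ge1$ and $d=\Theta(\ell)$. Put $m=\lfloor\sqrt{k/(6d)}\rfloor$. If $m<2$, then $k=O(\ell)$ and the trivial bound suffices.

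Otherwise, take $Q$ from Lemma 6.2, let $L=4dm^2+1$, and define

$$p^\pm_{L-j}=\frac{3\omega_{L-j}\pm q_j}{400}\qquad(0\le j<L).$$

Since $|q_j|\le\omega_{L-j}$, Lemma 6.1 gives two paths with polynomials $P^\pm(z)=1+\sum_jp_j^\pm z^j$. In each, the target is $X_0$, and the other $L$ nodes belong to $S$.

For each $b\le m$, add to $S$ another $d$ independent groups, each consisting of $b$ spins that all equal one uniform sign. This uses at most $6dm^2\le k$ nodes in total. Fill the rest of $S$ with isolated nodes.

The two influences are $(1-p_L^\pm)/(1+p_L^\pm)$. They differ by at least $|p_L^+-p_L^-|=c_0^d/200>2\varepsilon$.

Let $N$ count the nodes of $S$ that differ from $X_0$. By spin-flip symmetry, $X_0$ is uniform and independent of $N$. Since $(X_0,N)$ determines $(X_0,W)$, it suffices to compare the two laws of $N$. We have

$$P^+(z)-P^-(z)=\frac{z^LQ(1/z)}{200},\qquad P^+(1)=P^-(1)\ge1.$$

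A group of size $b$ multiplies the generating function of $N$ by $(1+z^b)/2$. By Lemma 6.2, the two generating functions differ by at most $e^{-cdm}$ on the unit circle. The same bound then holds for each coefficient, so the total variation distance is at most $(k+1)e^{-cdm}$.

Each group is a limit of ferromagnetic paths with large finite interactions. Using such paths leaves the influences unchanged and, by continuity, keeps the distance below twice this bound. Since $dm=\Omega(\sqrt{k\ell})$, the two-point bound and the trivial bound together prove the theorem. ∎
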